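# THE SPARSITY THRESHOLD OF THE DANTZIG SELECTOR IN COX'S MODEL, AND ITS SEPARATION FROM THE LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Survival Dantzig Selector is known to have squared error $O(S\log p/n)$ in Cox's model when the number $S$ of nonzero coefficients is fixed. We determine how fast $S$ may grow when $p\asymp n^\xi$ with $\xi>1$. Assume bounded covariates and linear predictors, a non-vanishing final risk set, and a restricted isometry condition on the information matrix. Then the bound persists for $S\le c\sqrt{n/\log p}$. At $S\asymp\sqrt{n/\log p}$ we construct a model satisfying these assumptions, with nearly isotropic information, in which the selector is inconsistent in prediction for every value of its tuning parameter. Its $\ell_2$ error is also bounded away from zero whenever that parameter is at least $1/S$. In the same model the LASSO recovers all signs and has squared error $O(S\log p/n)$. Thus the approximate equivalence of the two methods in linear regression does not extend to Cox's model. A second choice of coefficients shows that the known square-root sparsity condition for the Cox LASSO is also of the right order.

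*Some key words:* DANTZIG SELECTOR; LASSO; LOWER BOUNDS; PROPORTIONAL HAZARDS MODEL; RESTRICTED ISOMETRY; FACTORIAL DESIGN.

## 1 Introduction

In sparse linear regression, a nearly orthogonal design is enough for $\ell_1$ methods to work. The Dantzig selector of Candès and Tao (2007) then has squared error $O(S\log p/n)$, which tends to zero whenever $S=o(n/\log p)$. The choice between it and the LASSO matters little. Their prediction losses are approximately equal under a restricted eigenvalue condition (Bickel et al. (2009)), and the estimators coincide under a diagonal dominance condition (Meinshausen et al. (2007)).

Antoniadis, Fryzlewicz and Letué (2010) introduced the Survival Dantzig Selector (SDS), which minimises the $\ell_1$ norm under a bound on the partial likelihood score. They obtained the same rate for fixed $S$, and left open whether the connection with the LASSO carries over. Fujimori and Nishiyama (2016) and Fujimori (2017) studied the SDS under weaker matrix conditions, again for fixed $S$. For the Cox LASSO, Huang et al. (2013) proved oracle inequalities that involve only the Hessian at the true parameter and allow $S$ up to a small multiple of $\sqrt{n/\log p}$. We know of no earlier result deciding whether this restriction is necessary for either method.

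We show that it is necessary for both, and that the SDS can break down while the LASSO still works. The lower bounds hold simultaneously over the tuning parameter, so they cover every data-driven choice. In linear regression, lower bounds over all tunings were given by Dalalyan et al. (2017) and Zhang et al. (2017), using designs with poor restricted eigenvalues. Our design is orthogonal in the population, and the failure comes from the nonlinearity of the score.

Section 2 fixes notation. Section 3 gives the upper bound, the example and the lower bound for the SDS. Section 4 treats the LASSO, and Section 5 concludes. All proofs are in Section 6.

## 2 Notation and preliminaries

We follow $n$ i.i.d. subjects on $[0,\tau]$. Subject $i$ has covariates $\mathbf z_i\in\mathbb R^p$, distributed as $\mathbf Z$, an at-risk indicator $Y_i$, and a single-jump counting process $N_i$ with intensity $Y_i(u)\alpha_0(u)\exp(\mathbf z_i^T\beta^0)$. Censoring is conditionally independent of survival given the covariates. The vector $\beta^0$ has at most $S$ nonzero entries. Throughout,
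$$p=\lfloor n^\xi\rfloor\ \text{ with }\xi>1\text{ fixed},\qquad r=\sqrt{\log p/n}.$$
"With high probability" means with probability tending to one.

Put $D_i=N_i(\tau)$, $\bar N=\sum_iN_i$ and $H(\beta,u)=\sum_iY_i(u)e^{\mathbf z_i^T\beta}$. The normalised log partial likelihood is
$$l(\beta)=\frac1n\sum_iD_i\mathbf z_i^T\beta-\frac1n\int_0^\tau\log H(\beta,u)\,d\bar N(u).$$
Write $U=\nabla l$ and $J=-\nabla^2l$. The SDS with parameter $\gamma\ge0$ is any solution of
$$\min\|\beta\|_1\quad\text{subject to}\quad\|U(\beta)\|_\infty\le\gamma.\tag{1}$$
The LASSO with parameter $\lambda>0$ is any maximiser of $l(\beta)-\lambda\|\beta\|_1$. Linear predictors matter only up to a common shift, so we measure prediction error by
$$Q(\beta)=\min_{a\in\mathbb R}\frac1n\sum_i\{\mathbf z_i^T(\beta-\beta^0)-a\}^2.$$

Given $\beta$, let $d\Lambda=d\bar N/H(\beta,\cdot)$ be the Breslow estimator and $\Lambda_i=\int Y_i\,d\Lambda$. We call $\mu_i=e^{\mathbf z_i^T\beta}\Lambda_i$ the *fitted count* of subject $i$. Then
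$$U(\beta)=\frac1n\sum_i\mathbf z_i(D_i-\mu_i),\qquad\sum_i\mu_i=\sum_iD_i.\tag{2}$$

With $s^{(k)}(u)=\mathbb E\{Y(u)e^{\mathbf Z^T\beta^0}\mathbf Z^{\otimes k}\}$, the information matrix is
$$I=\int_0^\tau V(u)s^{(0)}(u)\alpha_0(u)\,du,\qquad V=s^{(2)}/s^{(0)}-(s^{(1)}/s^{(0)})^{\otimes2}.$$
Let $\delta_{2S}$ be the minimum of $v^TIv$ over $2S$-sparse unit vectors. Let $\theta_{S,2S}$ be the maximum of $|v^TIv'|$ over unit vectors with disjoint supports of sizes at most $S$ and $2S$. We use two conditions, with constants $B,\kappa>0$ independent of $n$.

- **(C1)** $\|\mathbf Z\|_\infty\le1$, $|\mathbf Z^T\beta^0|\le B$ and $\mathbb P\{Y(\tau)=1\}\ge1/B$.
- **(C2)** $\delta_{2S}-\theta_{S,2S}\ge\kappa$.

Condition (C2) is that of Antoniadis et al. (2010), made uniform in $n$.

When $\|\mathbf Z\|_\infty\le1$, Lemma 3.3 of Huang et al. (2013) gives $\mathbb P\{\|U(\beta^0)\|_\infty>2x\}\le2pe^{-nx^2/2}$. Hence, with high probability,
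$$\|U(\beta^0)\|_\infty\le4r.\tag{3}$$

## 3 The sparsity threshold of the Survival Dantzig Selector

### 3.1 Below the threshold

The following benchmark adapts the argument of Huang et al. (2013) to the SDS.

**Proposition 3.1** *Assume (C1) and (C2), and let $\gamma=Ar$ with $A\ge4$ fixed. There is $c_0=c_0(A,B,\kappa)>0$ such that, if $Sr\le c_0$, then with high probability every solution of (1) satisfies*
$$\|\hat\beta-\beta^0\|_2\le32\sqrt S\,\gamma/\kappa^2.$$

### 3.2 A factorial design

Fix $b\in(0,1/100]$ and $\rho\in(0,1/2]$. Let $S=q^2$, where $q=q_n$ is a power of two such that
$$Sr\ge1,\qquad Sr^2\to0.\tag{4}$$
Let $G=\mathbb F_q^2$ and $G'=G\setminus\{0\}$. With $\mathrm{Tr}$ the trace from $\mathbb F_q$ to $\mathbb F_2$, put
$$\chi_j(x)=(-1)^{\mathrm{Tr}(j_1x_1+j_2x_2)},\qquad j,x\in G.$$
These numbers form a symmetric Hadamard matrix of order $S$, the model matrix of a saturated two-level factorial experiment.

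**Covariates.** The first $S$ covariates are indexed by $G$, and the other $p-S$ are nuisance covariates. Each subject belongs to one *cell* in $G\cup\{*\}$.

- Each cell $x\in G$ has probability $b/S$. There, $Z^j=\chi_j(x)$ for $j\in G$, and the nuisance covariates are zero.
- Cell $*$ has probability $1-b$. There, $Z^j=0$ for $j\in G$, and the nuisance covariates are independent centred uniform variables with variance $b/(1-b)$.

**Coefficients.** The $q+1$ lines through the origin, with the origin removed, partition $G'$. Give each line $L$ a sign $\sigma_L$, so that the average sign $\rho_n$ satisfies $|\rho_n-\rho|\le1/q$. Write $\sigma_j$ for the sign of the line through $j\in G'$. Set the nuisance coefficients to zero, and
$$\beta^0_0=b,\qquad\beta^0_j=\frac bq(\sigma_j-\rho_n)\quad(j\in G').$$
Making the coefficients constant on lines keeps the linear predictor bounded. This device comes from the partial spread construction of bent functions (Dillon (1974)).

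**Outcomes.** Take $\tau=1$, $\alpha_0\equiv1$, and the constant censoring hazard $2-e^{\mathbf Z^T\beta^0}$. Write $d=(1-e^{-2})/2$.

**Lemma 3.1** *In this model $\|\mathbf Z\|_\infty\le1$, $\mathbb E\,\mathbf Z\mathbf Z^T=b\,\mathrm{Id}$, $|\mathbf Z^T\beta^0|\le2b$ and $\mathbb P\{Y(1)=1\}=e^{-2}$. All eigenvalues of $I$ lie in*
$$[\,db(1-b)e^{-2b},\ db\,e^{2b}\,].$$
*In particular (C1) holds, and (C2) holds at every order with $\kappa=b/3$. If $k_nr^2\to0$, then with high probability*
$$v^TJ(\beta^0)v=(1+o(1))\,v^TIv$$
*uniformly over $k_n$-sparse $v$.*

A small $b$ makes the condition number of $I$ arbitrarily close to one. Strengthening (C2) to $\theta_{S,2S}\le\epsilon\,\delta_{2S}$, for any fixed $\epsilon>0$, would therefore not exclude the example.

### 3.3 Above the threshold

Our main result is the following.

**Theorem 3.1** *There are constants $K=K(b,\xi)\ge3$ and $c=c(b,\xi,\rho)>0$ with the following property. In the model of Section 3.2, suppose that $S\ge K\sqrt{n/\log p}$. Then with high probability, simultaneously for all $\gamma\ge0$ and all solutions $\hat\beta$ of (1),*
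$$Q(\hat\beta)\ge c\qquad\text{and}\qquad\|\hat\beta-\beta^0\|_2^2\ge\begin{cases}(b\rho/3)^2,&\gamma\ge1/S,\\ c\,\log^2(Sr)/\log p,&\gamma<1/S.\end{cases}$$

The range $\gamma\ge1/S$ contains the choices $\gamma=\sqrt{(1+a)\log p/n}$, $a>0$, of Antoniadis et al. (2010). If $S\ge n^{1/2+\epsilon}$ for a fixed $\epsilon>0$, the $\ell_2$ error is bounded away from zero for every $\gamma$. Since $[K/r,4K/r)$ contains a power of four, the sparsity range in Proposition 3.1 can be improved by at most a constant factor.

**Remark 3.1** *To see the mechanism, let*
$$t=b(1-\rho_n)/q,\qquad\beta^1=\beta^0-t\mathbf 1_G.\tag{5}$$
*Passing from $\beta^0$ to $\beta^1$ sets more than half of the true coefficients to zero and reduces the $\ell_1$ norm by a fixed fraction. Yet it changes the linear predictor only in cell $0$, where it lowers it by $tS\asymp\sqrt S$. A least squares residual would grow in proportion. A fitted count can only fall to zero, so the Cox score moves by $O(1/S)$. The constraint in (1) does not detect this once $S\gamma$ is large.*

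*The harder part of the proof concerns smaller $\gamma$, for which neither $\beta^0$ nor $\beta^1$ need be feasible.*

## 4 Comparison with the LASSO

The constant $K$ in Theorem 3.1 does not depend on the sign imbalance $\rho$. For the LASSO, the relevant quantity is $\rho S$.

**Theorem 4.1** *Consider the model of Section 3.2.*

*(a) Let $\lambda=Ar$ with $A>1$ fixed, and suppose that $\rho S\lambda\le b/4$. With high probability the LASSO solution $\tilde\beta$ is unique, $\operatorname{sign}(\tilde\beta)=\operatorname{sign}(\beta^0)$, and*
$$\|\tilde\beta-\beta^0\|_2^2+Q(\tilde\beta)=O(S\log p/n).$$

*(b) Suppose that $\rho Sr\ge K$. There is $c=c(b,\xi,\rho)>0$ such that with high probability, for all $\lambda>0$ and all LASSO solutions $\tilde\beta$,*
$$Q(\tilde\beta)\ge c\qquad\text{and}\qquad\|\tilde\beta-\beta^0\|_2^2\ge\begin{cases}(b\rho/3)^2,&\lambda\ge3/(\rho S),\\ c\,\log^2(Sr)/\log p,&\lambda<3/(\rho S).\end{cases}$$

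Choose $\rho=b/(16KA)$ and $S\in[K/r,4K/r)$. Then Theorems 3.1 and 4.1(a) both apply, and we obtain the following separation.

**Corollary 4.1** *Fix $A>1$ and $\epsilon>0$. There are Cox models with $S\asymp\sqrt{n/\log p}$, satisfying (C1) and (C2), whose information matrices have condition number at most $1+\epsilon$, and in which with high probability:*

- *the LASSO with $\lambda=Ar$ selects exactly the true model and has prediction error $O(\sqrt{\log p/n})$;*
- *every SDS solution, for every $\gamma$, has prediction error at least a positive constant.*

**Remark 4.1** *In linear regression, Theorem 5.1 of Bickel et al. (2009) bounds the difference between the two prediction losses by $O(S\log p/n)$, provided the LASSO is $S$-sparse and the restricted eigenvalue is bounded below. Corollary 4.1 rules out the analogous statement for Cox's model.*

**Remark 4.2** *Theorem 3.1 of Huang et al. (2013) requires $S\lambda$ to be at most a constant times the squared compatibility factor of $J(\beta^0)$. In our model that factor is bounded below, by Lemma 3.1 and Lemma 4.1(ii) of Bickel et al. (2009). Theorem 4.1(b), with $\rho=1/2$ and $S\asymp1/r$, shows that their condition cannot be weakened to $S\lambda=O(1)$.*

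## 5 Conclusions

Under (C1) and (C2), the error bound of the SDS extends to sparsity of order $\sqrt{n/\log p}$ and no further. At that order the SDS and the LASSO can behave entirely differently, even when the information is nearly isotropic.

Our results concern global solutions of (1), and we make no claim about the output of local algorithms. They also leave room for larger sparsity under additional assumptions, such as uniformly sub-Gaussian linear forms in $\mathbf Z$, which our design does not have.

## 6 Appendix: Proofs

Throughout, $n$ is sufficiently large. Implied constants may depend on the fixed parameters, but not on the cell, the solution considered, or a tuning parameter over which a statement is uniform.

**Proof of Proposition 3.1.** Each entry of $n^{-1}\sum_iY_i(u)e^{\mathbf z_i^T\beta^0}\mathbf z_i^{\otimes k}$, $k\le2$, is an average of bounded variables multiplied by indicators of half-lines. Its expected maximal deviation over $u$ is $O(n^{-1/2})$. The bounded differences inequality and a union bound make all these deviations $O(r)$ with high probability.

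Since $s^{(0)}\ge e^{-B}/B$, the matrix $J(\beta^0)$ is then entrywise within $O(r)$ of $n^{-1}\int V\,d\bar N$. The latter is an i.i.d. average with bounded entries and mean $I$. By Hoeffding's inequality, with high probability all entries of $J(\beta^0)-I$ are $O(r)$.

Let $h=\hat\beta-\beta^0$ and let $T$ be the support of $\beta^0$. On (3), $\beta^0$ is feasible, so $\|h_{T^c}\|_1\le\|h_T\|_1$ and $\|h\|_1\le2\sqrt S\|h\|_2$. Let $T_1$ consist of $T$ and the positions of the $S$ largest remaining entries of $|h|$. For vectors in this cone, Lemma 3.1 of Candès and Tao (2007) and Lemma 4.1(i) of Bickel et al. (2009) give
$$\|h\|_2^2\le2\|h_{T_1}\|_2^2,\qquad h^TIh\ge\delta_{2S}^{-1}(\delta_{2S}-\theta_{S,2S})^2\|h_{T_1}\|_2^2.$$
As $\delta_{2S}\le I_{11}\le1$, we obtain $h^TJ(\beta^0)h\ge\kappa^2\|h\|_2^2/4$ for small $c_0$.

Moving from $\beta^0$ to $\beta^0+\zeta h$ multiplies each normalised risk-set weight by at least $e^{-2\zeta\|h\|_1}$. The same lower bound follows for each risk-set variance. Integrating over $\zeta\in[0,1]$ and using $(1-e^{-x})/x\ge1/(1+x)$, we get
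$$2\gamma\|h\|_1\ge h^T\{U(\beta^0)-U(\hat\beta)\}\ge\frac{h^TJ(\beta^0)h}{1+2\|h\|_1}.$$
Thus $\kappa^2\|h\|_2^2/4\le4\gamma\sqrt S\|h\|_2+16\gamma S\|h\|_2^2$. Taking $16Ac_0\le\kappa^2/8$ completes the proof. ∎

**Preliminaries for the example.** For $x\ne0$, let $x^\perp$ be the line $\{j:j_1x_1+j_2x_2=0\}$. The sum of $\chi_j(x)$ over $j\in L$ is $q$ if $L=x^\perp$ and zero otherwise. Hence, if $\phi$ equals $\phi_L$ on each punctured line $L$,
$$\sum_{j\in G'}\phi(j)\chi_j(x)=q\,\phi_{x^\perp}-\sum_L\phi_L\qquad(x\ne0).\tag{6}$$

The linear predictor of $\beta$ in cell $x\in G$ is $f(x)=\sum_{j\in G}\beta_j\chi_j(x)$. By (6), the true predictor is
$$f_0(0)=b,\qquad f_0(x)=b+b(\sigma_{x^\perp}-\rho_n)\quad(x\in G'),\qquad f_0(*)=0.$$
So $|f_0|\le2b$, and the censoring hazard is positive. The predictor $f_1$ of $\beta^1$ equals $f_0$, except that $f_1(0)=b-tS$.

The total hazard is 2 for every subject. Therefore $\mathbb E\{Y(u)\mid\mathbf Z\}=e^{-2u}$, and a subject in cell $x$ is observed to fail with probability $de^{f_0(x)}$.

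Let $Y_x,D_x,\Lambda_x,\mu_x$ denote sums over the subjects in cell $x$. Let $n_x$ be the expected cell size, which equals $\nu=nb/S$ for $x\in G$. Put $\omega=qr$, which tends to zero by (4), and
$$\varepsilon_x=\sup_{u\le1}\left|\frac{Y_x(u)}{n_xe^{-2u}}-1\right|+\left|\frac{D_x}{n_xde^{f_0(x)}}-1\right|.$$
All these counts are binomial. Chernoff's inequality, a union bound over the cells and the grid $\{k/n\}$, and monotonicity of $Y_x$ show that with high probability
$$\max_{x\in G\cup\{*\}}\varepsilon_x=O(\omega).\tag{7}$$
Doob's $L^2$ inequality for the martingale $e^{2u}Y_x(u)$, together with the binomial variance of $D_x$, also gives
$$\mathbb E\varepsilon_x=O(\nu^{-1/2})\qquad(x\in G).\tag{8}$$

On (7), cell $*$ contains at least $n/10$ observed failures and at least $n/10$ subjects who remain at risk past time 1. Also, by Parseval's identity, every $\beta$ satisfies
$$Q(\beta)\ge\tfrac b2\,\|(\beta-\beta^0)_{G'}\|_2^2.\tag{9}$$

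Let $W$ be the $N\times(p-S)$ matrix of nuisance covariates in cell $*$. Given all cell labels and outcomes, its entries are i.i.d. uniform.

We use the following bound (Vershynin (2018), Theorem 4.6.1). An $m\times k$ matrix of independent standardised uniform variables has its singular values within $C(\sqrt k+x)$ of $\sqrt m$, with probability at least $1-2e^{-x^2}$.

**Proof of Lemma 3.1.** The first four assertions follow from the construction and the formulas above. Moreover,
$$v^TIv=d\,\min_a\mathbb E\{e^{\mathbf Z^T\beta^0}(\mathbf Z^Tv-a)^2\}.$$
The covariance matrix of $\mathbf Z$ is diagonal, with one entry $b(1-b)$ and all others $b$. This gives the eigenvalue bounds. Since $\theta_{S,2S}$ is at most half the difference between the extreme eigenvalues, (C2) holds with $\kappa=b/3$.

For the last assertion, we claim that, uniformly in $u$, $a$ and $k_n$-sparse $v$,
$$\sum_iY_i(u)e^{\mathbf z_i^T\beta^0}(\mathbf z_i^Tv-a)^2=(1+o(1))\,ne^{-2u}\,\mathbb E\{e^{\mathbf Z^T\beta^0}(\mathbf Z^Tv-a)^2\}.$$
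For the contribution of each cell in $G$, this is (7).

Cell $*$ has at most $n+1$ distinct risk sets, each of size at least $n/10$. Let $w$ be the nuisance part of $v$. Apply the singular value bound with $x^2=3k_n\log p$ to every risk set and every support. It shows that the mean of $(Ww)_i^2$ over each risk set is $(1+o(1))b\|w\|_2^2/(1-b)$. By Hoeffding's inequality, all column means over these sets are $O(r)$. The mean of $(Ww)_i$ is therefore $O(r\sqrt{k_n})\|w\|_2=o(\|w\|_2)$, which proves the claim.

Now minimise over $a$ and integrate against $d\bar N/\{nH(\beta^0,u)\}$. The left side becomes $v^TJ(\beta^0)v$. By (7),
$$H(\beta^0,u)\sim ne^{-2u}\,\mathbb Ee^{\mathbf Z^T\beta^0},\qquad\bar N(1)\sim nd\,\mathbb Ee^{\mathbf Z^T\beta^0},$$
so the right side becomes $(1+o(1))v^TIv$. ∎

Call $w$ *minimal* if it has the least $\ell_1$ norm among vectors with the same image $Ww$. The partial likelihood depends only on the linear predictors, so the nuisance part of every SDS or LASSO solution is minimal.

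Part (i) of the next lemma is a form of the random polytope inclusion of Litvak et al. (2005). We include a short proof.

**Lemma 6.1** *There is $c_1=c_1(b,\xi)>0$ such that, with high probability:*

*(i) $\|W^Ty\|_\infty\ge c_1r\|y\|_1$ for all $y\in\mathbb R^N$;*

*(ii) every $y\in\mathbb R^N$ equals $Ww$ for some $w$ with $\|w\|_1\le\|y\|_\infty/(c_1r)$;*

*(iii) every minimal $w$ satisfies $\|Ww\|_2^2\le Cn(\log p)\|w\|_2^2$.*

**Proof.** Condition on $N\in[n/2,n]$ and fix $y$ with $\|y\|_1=1$. Split the rows into $k=\lfloor(\xi-1)(\log n)/6\rfloor$ blocks of size at most $2n/k$.

In any column $W_j$, the contribution of a block $P$ to $W_j^Ty$ is symmetric, has kurtosis at most 3, and has standard deviation at least $\sqrt{bk/(2n)}\,\|y_P\|_1$. By the Paley–Zygmund inequality, it is at least half its standard deviation with probability at least $3/32>e^{-3}$. Hence $W_j^Ty\ge t_0:=\sqrt{bk/(8n)}$ with probability at least $e^{-3k}\ge n^{-(\xi-1)/2}$.

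The probability that no column achieves this is at most $\exp(-n^{(\xi+1)/2}/2)$. The $\ell_1$ unit sphere has a $t_0/2$-net of size $e^{O(n\log n)}$, and $\|W^Ty'\|_\infty\le\|y'\|_1$ for all $y'$. A union bound proves (i), since $t_0\asymp r$.

By (i), the support function of the image of the $\ell_1$ unit ball under $W$ dominates that of the cube $[-c_1r,c_1r]^N$. This proves (ii).

If $w$ is minimal, linear programming duality gives $y$ with $W_j^Ty=\operatorname{sign}(w_j)$ on the support of $w$. Almost surely, no $N+1$ distinct columns lie in an affine hyperplane, whatever signs they are given. So $w$ has at most $N\le n$ nonzero entries. The singular value bound with $x^2=2n\log p$, applied to every set of $n$ columns, proves (iii). ∎

The next lemma shows that a very small score forces overfitting. It plays the role of the noise barrier of Bellec (2018) in linear regression. Put
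$$M_0=\max\{e,(40/c_1)^2\},\qquad K=3M_0.$$

**Lemma 6.2** *Assume (7) and the conclusions of Lemma 6.1. Let $\beta$ have minimal nuisance part $w$, and suppose that $\|U(\beta)\|_\infty\le r/M$ with $M\ge M_0$. Then*
$$Q(\beta)\ge(\log M)^2/320,\qquad\|\beta-\beta^0\|_2^2\ge c(\log M)^2/\log p.$$

**Proof.** By (2) and Lemma 6.1(i), $\sum_{i\in*}|D_i-\mu_i|\le n/(c_1M)$. So at most $n/20$ subjects in cell $*$ have $|D_i-\mu_i|>20/(c_1M)$. This threshold is at most $1/2$. Consequently:

- at least $n/20$ survivors satisfy $e^{(Ww)_i}\Lambda(1)=\mu_i\le20/(c_1M)$;
- at least $n/20$ failures satisfy $e^{(Ww)_i}\Lambda(1)\ge\mu_i\ge1/2$.

The predictors of these two groups are separated by at least $\log(c_1M/40)\ge\frac12\log M$. For any $a$, one whole group therefore has $|(Ww)_i-a|\ge\frac14\log M$. The true predictor is zero in cell $*$, so the first bound follows. Taking $a=0$ and using Lemma 6.1(iii) gives the second. ∎

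**Proof of Theorem 3.1.** We work on the event where (3), (7) and the conclusions of Lemma 6.1 hold. This event does not depend on $\gamma$. If $\gamma<1/S$, apply Lemma 6.2 with $M=Sr$.

Let $\gamma\ge1/S$ and $h=\hat\beta-\beta^0$. By (9), it suffices to prove $\|h_{G'}\|_2\ge b\rho/3$, and we may assume $\|h_{G'}\|_2\le1$. Direct calculation gives
$$\|\beta^0_{G'}\|_1-\|\beta^1_{G'}\|_1=(S-1)\frac bq\rho_n(1-\rho_n)\ge\{b\rho/2-o(1)\}q.$$
Since $\|h_{G'}\|_1\le q\|h_{G'}\|_2$, it is enough to show that
$$\|\hat\beta_{G'}\|_1\le\|\beta^1_{G'}\|_1+o(q).\tag{10}$$

*Case 1: $\gamma\ge5r$.* Passing from $\beta^0$ to $\beta^1$ lowers $H$, so no fitted count outside cell $0$ decreases. The total of the fitted counts is unchanged. Their absolute changes therefore sum to at most $2\mu_0(\beta^0)$. By (7),
$$\mu_0(\beta^0)\le n\sup_u\frac{e^bY_0(u)}{H(\beta^0,u)}\le e^{3b}\nu(1+O(\omega))\le2\nu.$$
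Now (2) and (3) give $\|U(\beta^1)\|_\infty\le4r+4b/S\le5r$. So $\beta^1$ is feasible, and (10) follows because $|\beta^1_0|\le b$.

*Case 2: $1/S\le\gamma<5r$.* We modify $\hat\beta$ so that its coordinates in $G'$ become close to $\beta^1_{G'}$, while every fitted count in cell $*$ stays exactly the same. Below, $f,H,\Lambda$ and $\mu$ refer to $\hat\beta$.

*Step 1: target counts.* Let $R_x=D_x-\mu_x$. For $j\in G$ we have $nU_j(\hat\beta)=\sum_{x\in G}\chi_j(x)R_x$. Feasibility and Parseval's identity give
$$\Big|\sum_{x\in G}R_x\Big|\le n\gamma,\qquad\sum_{x\in G}|R_x|\le q\Big(\sum_{x\in G}R_x^2\Big)^{1/2}\le qn\gamma\le5n\omega.\tag{11}$$
Define
$$\mu'_0=D_0e^{-tS},\qquad\mu'_x=D_x+a\quad(x\in G'),$$
where $a$ is chosen so that $\sum_G\mu'_x=\sum_G\mu_x$. Then $|a|\le(n\gamma+D_0)/(S-1)=O(\nu r)$. Hence
$$\mu'_x=\nu de^{f_1(x)}(1+O(\omega)),\qquad\sum_{x\in G}|\mu'_x-\mu_x|=O(n\omega).\tag{12}$$

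Suppose a vector has fitted totals $\mu'_x$ in the cells of $G$ and fitted counts $\mu_i$ in cell $*$. By (2), its nuisance scores and its score at $j=0$ equal those of $\hat\beta$. For $j\in G'$ we have $\sum_{x\in G'}\chi_j(x)=-1$, so its score is $(D_0-\mu'_0+a)/n$. This has absolute value at most $\nu/n\le1/S\le\gamma$. Any such vector is therefore feasible.

*Step 2: the risk sums barely change.* Put $\bar\Lambda=\nu\int e^{-2u}d\Lambda$ and $\varphi(u)=\nu e^{-2u}/\bar\Lambda$. By (7),
$$\Lambda_x=\bar\Lambda(1+O(\omega)),\qquad Y_x(u)/\Lambda_x=\varphi(u)(1+O(\omega))\qquad(x\in G).$$
The cells of $G$ contribute $H_G=\sum_G\mu_xY_x/\Lambda_x$ to $H$. Since $\sum_G\mu_x\asymp n$ by (7) and (11), we have $H_G\asymp n\varphi$.

Let $H'_G=\sum_G\mu'_xY_x/\Lambda_x$. The differences $\mu'_x-\mu_x$ sum to zero, so (12) gives $H'_G-H_G=O(n\omega^2)\varphi$. Thus, for a suitable constant $C$,
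$$\sup_u|\log\{H'_G(u)/H_G(u)\}|\le\Delta:=C\omega^2.$$

*Step 3: attaining the targets exactly.* Consider the box of vectors $y$ with $|y_x|\le\Delta$ for cells $x\in G$, and $|y_i|\le2\Delta$ for subjects $i$ in cell $*$. Assign the linear predictors
$$\log(\mu'_x/\Lambda_x)+y_x\ \text{ to cell }x,\qquad\mathbf z_i^T\hat\beta+y_i\ \text{ to subject }i.\tag{13}$$
By Step 2, the resulting risk sum $H^y$ satisfies $e^{-2\Delta}\le H^y/H\le e^{2\Delta}$. Define $\Lambda^y_i,\Lambda^y_x,\bar\Lambda^y$ using $d\Lambda^y=d\bar N/H^y$, and consider the continuous map
$$\Phi_i(y)=\log\frac{\Lambda_i}{\Lambda_i^y},\qquad\Phi_x(y)=\log\frac{\Lambda_x}{\Lambda_x^y}-\log\frac{\bar\Lambda}{\bar\Lambda^y}.$$
If $\Lambda_i=0$, then $\Lambda_i^y=0$ as well, and we set $\Phi_i=0$.

Clearly $|\Phi_i|\le2\Delta$. The ratios $\Lambda^y_x/\Lambda_x$ and $\bar\Lambda^y/\bar\Lambda$ are averages of $H/H^y=1+O(\Delta)$, under probability measures proportional to $Y_x\,d\Lambda$ and $e^{-2u}d\Lambda$. By (7), these measures are within $O(\omega)$ in total variation. Hence $|\Phi_x|=O(\omega\Delta)\le\Delta$.

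So $\Phi$ maps the box into itself, and Brouwer's theorem gives a fixed point $y$. At this point each subject $i$ in cell $*$ has fitted count $\mu_i$, and each cell $x\in G$ has fitted total $\mu'_x\bar\Lambda^y/\bar\Lambda$. Fitted counts always sum to $\bar N(1)$, and $\sum_G\mu'_x=\sum_G\mu_x$. Therefore $\bar\Lambda^y=\bar\Lambda$, and the targets are attained.

*Step 4: comparing norms.* We realise (13) by a vector $\beta'$. Its coordinates in $G$ are found by inverting the Hadamard matrix. Its nuisance part is $\hat w+w$, where $\hat w$ is the nuisance part of $\hat\beta$ and $Ww=(y_i)_{i\in*}$. By Lemma 6.1(ii), we may take
$$\|w\|_1\le2\Delta/(c_1r)=O(q\omega)=o(q).$$
By Step 1, $\beta'$ is feasible.

Put $a_0=\log(\nu d/\bar\Lambda)$. By (12), the predictor of $\beta'$ in cell $x\in G$ is $f_1(x)+a_0+O(\omega)$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\|\beta'_{G'}-\beta^1_{G'}\|_1=O(q\omega),\qquad\beta'_0=a_0+O(1).$$

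It remains to compare $a_0$ with $\hat\beta_0$. By (11), all but a fraction $O(\omega)$ of the cells have $|R_x|\le D_x/2$. In those cells, $f(x)=\log(\mu_x/\Lambda_x)=a_0+O(1)$. On the other hand, the mean of $\{f(x)-\hat\beta_0\}^2$ over $G$ is $\|\hat\beta_{G'}\|_2^2\le(1+b)^2\le4$. So at least $5/9$ of the cells have $|f(x)-\hat\beta_0|\le3$. Some cell has both properties, whence $|\beta'_0|\le|\hat\beta_0|+O(1)$.

The inequality $\|\hat\beta\|_1\le\|\beta'\|_1$ now yields
$$|\hat\beta_0|+\|\hat\beta_{G'}\|_1+\|\hat w\|_1\le|\hat\beta_0|+\|\beta^1_{G'}\|_1+\|\hat w\|_1+o(q).$$
This is (10), and the proof is complete. ∎

**Proof of Theorem 4.1(a).** We construct a vector satisfying the optimality conditions, following the primal–dual witness method of Wainwright (2009). We work on (7).

Let $s_j=\operatorname{sign}(\beta^0_j)$ and $\hat s(x)=\sum_{j\in G}s_j\chi_j(x)$. Then $\hat s(0)=1+\rho_n(S-1)\sim\rho S$ and $\sum_x\hat s(x)=S$. By (6), on $G'$ the function $\hat s$ is $O(q)$ and is constant on punctured lines. Define the targets
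$$\mu_x=D_x-\frac{n\lambda}S\hat s(x)\quad(x\in G),\qquad\mu_*=D_*+n\lambda.$$
They sum to $\bar N(1)$. They are positive, because $\mu_0\ge\nu\{d-1/4-o(1)\}$ and $\mu_x=D_x(1+O(\omega))$ in all other cells.

For $\pi$ in the probability simplex on $G\cup\{*\}$, put
$$\Lambda^\pi_x=\int\frac{Y_x\,d\bar N}{\sum_{x'}\pi_{x'}Y_{x'}}.$$
Every $Y_x$ is positive on $[0,1]$. So the map sending $\pi$ to the normalisation of $(\mu_x/\Lambda^\pi_x)_x$ is continuous, and it has a fixed point with positive entries. There the fitted totals $\pi_x\Lambda^\pi_x$ are proportional to the $\mu_x$ and have the same sum, so they equal the $\mu_x$.

Let $\tilde\beta$ be supported on $G$, with predictor $f(x)=\log(\pi_x/\pi_*)$. Fitted counts are unchanged by a common rescaling of the risks. Thus (2) gives
$$U_j(\tilde\beta)=\lambda s_j\qquad(j\in G).\tag{14}$$

Let $\Lambda$ be the Breslow estimator at $\tilde\beta$, and $\tilde\Lambda=\int e^{-2u}d\Lambda$. Then $\Lambda_x=n_x\tilde\Lambda(1+O(\varepsilon_x))$. As $\Lambda_*=\mu_*$, we get $\tilde\Lambda=d(1+O(\omega))$. From $f(x)=\log(\mu_x/\Lambda_x)$ it follows that
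$$f(x)-f_0(x)=\log(d/\tilde\Lambda)+\psi(x)+O(\varepsilon_x),\qquad\psi(x)=\log\Big\{1-\frac{\lambda\hat s(x)}{bde^{f_0(x)}}\Big\}.$$
Here $\psi(0)=O(1)$. On $G'$, the function $\psi$ is $O(\omega)$ and is constant on punctured lines.

Put $h=\tilde\beta-\beta^0$. Parseval's identity and (4) give
$$\|h\|_2^2=O(\omega^2+1/S)=O(Sr^2),\qquad Q(\tilde\beta)\le2b\|h\|_2^2.$$
In particular $\tilde\beta_0>0$. For $j\in G'$ we have $h_j=S^{-1}\sum_x\chi_j(x)\{f(x)-f_0(x)\}$. The constant term cancels, and (6) gives
$$\max_{j\in G'}|h_j|=O\Big(\frac\omega q+\frac1S+\frac1S\sum_{x\in G}\varepsilon_x\Big).$$
The hypothesis implies $S=O(1/r)=o(\sqrt n)$. By (8), the last term is therefore $O_P(\sqrt{S/n})=o_P(1/q)$. Since $|\beta^0_j|\ge t\ge b/(3q)$, all signs are correct with high probability.

The construction used only cell labels and outcomes, so $W$ is independent of it given $N$. In cell $*$ we have $|D_i-\mu_i|\le4$, because $\mu_i\le\Lambda(1)\le e^2\tilde\Lambda\le4$. The squared entries of $W$ are at most $3b/(1-b)<1/32$. Hoeffding's inequality gives, for each nuisance index $j$,
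$$\mathbb P\{|U_j(\tilde\beta)|\ge\lambda\mid\text{labels and outcomes}\}\le2e^{-n\lambda^2}=2p^{-A^2}.$$
With high probability, then, all nuisance scores are strictly smaller than $\lambda$ in absolute value. Together with (14), this shows that $\tilde\beta$ is a LASSO solution.

By concavity, any other solution $\beta$ satisfies $U(\tilde\beta)^T\beta\ge\lambda\|\beta\|_1$, and so is supported on $G$. On that subspace $l$ is strictly concave, since every cell is represented in every risk set. This proves uniqueness. ∎

**Proof of Theorem 4.1(b).** We work on the event used for Theorem 3.1. A solution $\tilde\beta$ satisfies $\|U(\tilde\beta)\|_\infty\le\lambda$, with $U_j(\tilde\beta)=\lambda\operatorname{sign}(\tilde\beta_j)$ on its support. By (2) and orthogonality,
$$\sum_{j\in G}U_j(\tilde\beta)=\frac Sn(D_0-\mu_0)\le\frac SnD_0<1.$$

Suppose that $\|(\tilde\beta-\beta^0)_{G'}\|_2<b\rho/3$. The number of $j\in G'$ with $\operatorname{sign}(\tilde\beta_j)\ne\sigma_j$ is then at most
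$$\frac{(b\rho/3)^2}{t^2}=\frac{\rho^2S}{9(1-\rho_n)^2}\le\frac{\rho S}4.$$
Therefore
$$1>\sum_{j\in G}U_j(\tilde\beta)\ge\lambda\{\rho_n(S-1)-1-\rho S/2\}\ge\lambda\rho S/3.$$
This is impossible when $\lambda\ge3/(\rho S)$, and (9) then gives both bounds in that range.

When $\lambda<3/(\rho S)$, apply Lemma 6.2 with $M=\rho Sr/3\ge M_0$. Since $\log M\ge1$, we have $\log(Sr)\le\{1+\log(3/\rho)\}\log M$, which gives the stated bounds. ∎
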